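# Optimal cloning of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate cloning of quantum channels: using $n$ queries to an unknown channel $\Phi$, implement $\Phi^{\otimes(n+k)}$ to Choi fidelity $1-\varepsilon$. For input dimension $d_1$, output dimension $d_2\ge d_1$ and Kraus rank at most $r$, we show that the query complexity is
$$n=\Theta\Big(\frac{k\,d_1(rd_2-d_1)}{\varepsilon}+\Lambda+\sqrt{k\Lambda}\Big),\qquad \Lambda=d_1\big(d_1+\log(1/\varepsilon)\big).$$
The upper bound uses parallel queries, and the lower bound holds for all adaptive strategies. Setting $d_1=1$ gives the recent $\Theta(krd/\varepsilon)$ bound for mixed states. At constant error, gaining one extra use of a channel costs as much as learning it, and superreplication is possible only for unitaries. For $d$-dimensional unitaries and $k=O(d^2)$ we also find a sharp threshold, at $n=d^2+2d\sqrt k$.

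## 1 Introduction

An unknown quantum device may be run $n$ times. Can we produce the effect of running it $n+k$ times?

For devices that only prepare a state, the answer is known. Werner solved the pure case [Wer98]. Fanizza, Grinko, Scharnhorst and Spilecki [FGSS26], and independently Jeon, Sohn and Oh [JSO26], showed that rank-$r$ states in dimension $d$ need $n=\Theta(krd/\varepsilon)$ copies. The authors of [FGSS26] ask what happens when the device has an input. Is cloning a channel as hard as learning it? Is there a Heisenberg-to-classical transition, as there is in channel tomography [CGO+26]?

An input changes the problem considerably. The cloner now chooses entangled and adaptive probes, and these can help a great deal. In fixed dimension, $n$ uses of a unitary can be *superreplicated* into nearly $n^2$ uses [DSS15, CYH15]. Optimal unitary cloners are known when there is a single query [CDP08, Conj26], and there are criteria that rule out superreplication for noisy families [SGKS25]. To our knowledge, the dependence of the query complexity on the dimension was not known, even for one extra use of a unitary.

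We must first choose a figure of merit. The diamond distance, suggested in [FGSS26], is too strict: its error stays at least $1/2$ however large $n$ is (Proposition 4). We therefore use the Choi fidelity, as is standard in work on gate cloning. Write $J(\Phi)$ for the normalized Choi state, $\mathrm F$ for squared fidelity, and $m=n+k$. A *cloner with error $\varepsilon$* makes $n$ queries to $\Phi$ and implements a channel $\mathcal C[\Phi]$ with
$$\mathrm F\big(J(\mathcal C[\Phi]),\,J(\Phi)^{\otimes m}\big)\ge1-\varepsilon$$
for every $\Phi$ in the promised class.

**Theorem 1 (Query complexity of channel cloning).** *There is a universal $\varepsilon_0>0$ such that the following holds. Let $1\le d_1\le d_2$, $d_2\ge2$, $1\le r\le d_1d_2$, $k\ge1$ and $0<\varepsilon\le\varepsilon_0$. The least $n$ for which channels from $\mathbb C^{d_1}$ to $\mathbb C^{d_2}$ of Kraus rank at most $r$ have a cloner with error $\varepsilon$ is*
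$$\Theta\Big(\frac{k\,d_1(rd_2-d_1)}{\varepsilon}+\Lambda+\sqrt{k\Lambda}\Big),\qquad\Lambda=d_1\big(d_1+\log(1/\varepsilon)\big).$$
*Parallel queries attain this bound. The lower bound holds for adaptive queries and for indefinite causal order, even if only the state $J(\Phi)^{\otimes m}$ is requested.*

Here are some special cases.

| Class | Queries, up to constants |
|---|---|
| rank-$r$ states on $\mathbb C^d$ | $krd/\varepsilon$ |
| unitaries on $\mathbb C^d$, constant $\varepsilon$ | $d^2+d\sqrt k$ |
| isometries $\mathbb C^d\to\mathbb C^{d+s}$, $s\ge1$ | $d^2+kds/\varepsilon$ |
| channels on $\mathbb C^d$ of Kraus rank at most $r$, $r\ge2$ | $krd^2/\varepsilon$ |
| all channels on $\mathbb C^d$ | $kd^4/\varepsilon$ |

This answers both questions for $d_1\le d_2$. For $k=1$ and constant error the bound is $\Theta(rd_1d_2)$, which is the cost of tomography [GMZ+25]. The dependence on $k$ changes from $\sqrt k$ to $k$ as soon as $rd_2>d_1$. In the remaining case, that of unitaries, we can locate the threshold exactly.

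**Theorem 2 (A sharp threshold for unitaries).** *Let $F^*$ be the optimal fidelity of $n\to n+k$ cloning of $d$-dimensional unitaries, where $k\ge1$. Let $d\to\infty$ with $n/d^2\to\alpha$ and $k/d^2\to\kappa$, where $\alpha,\kappa\in[0,\infty)$.*

1. *If $\alpha>1+2\sqrt\kappa$, then $F^*\to1$.*
2. *If $\alpha<1+2\sqrt\kappa$, then $\limsup F^*<1$. If also $\kappa>0$, then $F^*\to0$.*

So the first extra use with vanishing error becomes available at $(1+o(1))d^2$ queries.

### 1.1 Technical overview

**An upper bound.** The purify–clone–trace strategy of [FGSS26] suggests dilating the channel and cloning the resulting isometry $V$. In the Schur basis, $V^{\otimes m}$ acts through representations $q_\mu(V)$. We tensor $q_\mu$ with the dual of a diagram with $k$ boxes. If the last row of $\mu$ is long enough, this product splits into polynomial representations of degree $n$, which $n$ queries can implement. Making the last row long accounts for the terms with $\Lambda$. The mismatch between the input and output dimensions of $V$ accounts for the first term.

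**A lower bound for channels.** As in [FGSS26], we bound the probability that the output leaves the support of the target. Their calculation uses the transitive action of the unitary group on projectors, and general channels have no such symmetry.

We use a degree argument instead. The purified output has degree $n$ in the Kraus operators, so its coordinates in the target support are homogeneous of degree $-k$. Integration by parts over $SU(2)$ forces such a function to have a large antiholomorphic derivative. That derivative depends only on the part of the output outside the support. If the direction of differentiation is spread over $p$ dimensions, even given the channel, the error must be $\Omega(kp/m)$.

The main difficulty is to reach $p=\Omega(rd_1d_2)$. The channels must remain exactly trace preserving, with exactly constant Choi spectrum, as $SU(2)$ moves them. We build them from a chain of random purifications, each of which corrects a marginal of the previous one.

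**A lower bound for unitaries.** A character computation shows that no cloner does better than tensoring $U^{\otimes m}$ with some representation and projecting onto polynomials. This projection fails with constant probability when many rows of $\mu$ are shorter than $k/d$.

### 1.2 Open problems

**Channels that shrink their input.** Our upper bound holds for all $d_1$ and $d_2$, but we prove a matching lower bound only for $d_1\le d_2$. We do not know whether the formula is correct when $d_2\ll d_1$.

**Sharp constants.** Is there an analogue of Theorem 2 for noisy channels?

### 1.3 Related work

For unitaries, and when $d$ divides $k$, our cloner deletes full columns of a Young diagram. This is the mechanism behind gate superreplication [CYH15]. The use of a dual Clebsch–Gordan transform is close to the isometry conjugation protocol of [YM26] and to the dilation of Werner's cloner in [BGSQ26]. Balanced shifts also occur in the phase-state cloner of [HLVG26]. Asymptotically optimal fidelities for mixed states are studied in [FW26].

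Our lower bounds start from the polynomial method [BBC+01]. The integration by parts is the simplest case of the Bochner–Kodaira identity, and it plays the role of the commutator in the quantum limit on amplifiers [Cav82]. Lemma 12 is in the spirit of the character formulas for oracle problems in [CP21].

## 2 Preliminaries

We write $c,C$ for positive universal constants, which may change between occurrences. The content of a box is $\mathrm{ct}(i,j)=j-i$.

### 2.1 Channels and cloners

Let $A$, $B$ and $E$ be the input, output and environment. A vector $v\in A\otimes B\otimes E$ is a *dilation vector* if its marginal on $A$ is $I/\dim A$. It defines a channel $\Phi_v$ of Kraus rank at most $\dim E$ by $J(\Phi_v)=\operatorname{Tr}_E|v\rangle\langle v|$. Our lower bounds use only the following property of cloners.

**Lemma 3.** *For any $n$-query cloner and any $E$, there is a vector-valued homogeneous polynomial $\Psi$ of degree $n$ on $A\otimes B\otimes E$ such that $\Psi(v)$ purifies $J(\mathcal C[\Phi_v])$ for every dilation vector $v$.*

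*Proof.* For a circuit with $n$ slots, $J(\mathcal C[\Phi])$ is the image of $J(\Phi)^{\otimes n}$ under a completely positive map [CDP09]. The same holds by definition for processes of indefinite causal order. Write this map as $X\mapsto\operatorname{Tr}_W(SXS^\dagger)$, and take $\Psi(v)=(S\otimes I)v^{\otimes n}$. ∎

**Proposition 4 (No cloning in diamond distance).** *If $2\le d_1\le d_2$ and $k\ge1$, then every cloner has $\frac12\|\mathcal C[\Phi]-\Phi^{\otimes m}\|_\diamond\ge\frac12$ for some isometry channel $\Phi$.*

*Proof.* Take the inclusion $A\subseteq B$, and multiply $|1\rangle$ by $e^{i\theta}$. On input $(|0^m\rangle+|1^m\rangle)/\sqrt2$, the output density matrix $\sigma$ is a trigonometric polynomial in $\theta$ of degree at most $n<m$. Its overlap with the correct output is at most $\frac12+\operatorname{Re}\big(e^{im\theta}\langle0^m|\sigma|1^m\rangle\big)$. This has average $\frac12$ over $\theta$. ∎

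### 2.2 The random Stinespring superchannel

We use [GMZ+25, Theorem 1]. For $r\le d_1d_2$, a fixed encoder and decoder turn $n$ parallel queries to any channel of Kraus rank at most $r$ into $n$ parallel queries to $(I\otimes U)V$. Here $V:A\to B\otimes\mathbb C^r$ is a dilation of the channel, and the same Haar random $U\in U(r)$ is used in every query.

### 2.3 Representation theory

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes m}\cong\bigoplus_\mu\mathcal P_\mu\otimes\mathcal Q^d_\mu$. For any linear map $V:\mathbb C^d\to\mathbb C^D$ we have $V^{\otimes m}\cong\bigoplus_\mu I\otimes q_\mu(V)$.

Let $\mathrm{SW}(m,d)$ be the distribution of $\mu$ in the maximally mixed state. It is also the law of the RSK shape of a uniform word in $[d]^m$. In particular, the number $\ell(\mu)$ of nonempty rows is distributed as the length of the longest strictly decreasing subsequence of that word. As in [FGSS26], we use the bound of O'Donnell and Wright [OW16],
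$$\mathbb E\,\mu_1\le m/d+2\sqrt m\le2m/d+d.\tag{1}$$
We also need a tail bound for all the rows.

**Lemma 5.** *Let $d\ge2$, $\mu\sim\mathrm{SW}(m,d)$ and $y_i=\mu_i-m/d$. For $0\le\theta\le1$,*
$$\mathbb E\,e^{\theta\|y\|_\infty/2}\le4^de^{m\theta^2/d}.$$

*Proof.* Let $|\theta|\le1$, let $u$ be a Haar random unit vector, and put $X=e^{\theta uu^\dagger}$. Then
$$\mathbb E_\mu\frac{\operatorname{tr}q_\mu(X)}{\dim\mathcal Q^d_\mu}=\Big(\frac{\operatorname{tr}X}{d}\Big)^m\le e^{m(\theta+\theta^2)/d}.$$
By Schur's lemma, the ratio on the left equals $\mathbb E_u\langle\mu|q_\mu(X)|\mu\rangle$, where $|\mu\rangle$ is the highest weight vector. By Jensen's inequality this is at least $\mathbb E_u\exp(\theta\sum_j\mu_j|u_j|^2)$. Hence
$$\mathbb E\exp\Big(\theta\sum_jy_j|u_j|^2\Big)\le e^{m\theta^2/d}.$$
The event $|u_i|^2\ge3/4$ has probability $4^{1-d}$. Since $\sum_jy_j=0$, the mean of $\sum_jy_j|u_j|^2$ on this event is $\lambda y_i$ for some $\lambda\ge1/2$. Apply Jensen's inequality on the event, once with $i=1$ and $\theta\ge0$, and once with $i=d$ and $\theta\le0$. Adding the two bounds proves the lemma. ∎

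## 3 Query-optimal cloning of channels

### 3.1 Upper bounds via isometry cloning

Let $V:\mathbb C^d\to\mathbb C^D$ be an isometry. Let $\tau$ be the partition of $k$ into $d$ parts that differ by at most one, so that $\tau_1=\lceil k/d\rceil$.

Fix $\mu\vdash m$ and $\nu\vdash n$ with at most $d$ rows. Choose a maximal family of isometric intertwiners $\mathcal P_\nu\otimes\mathcal P_\tau\to\mathcal P_\mu$ with orthogonal ranges, indexed by $a$. Since $\mathcal Q_\mu^e=\operatorname{Hom}_{S_m}(\mathcal P_\mu,(\mathbb C^e)^{\otimes m})$, composing with them gives isometries $\iota^e_{\nu a}:\mathcal Q^e_\mu\to\mathcal Q^e_\nu\otimes\mathcal Q^e_\tau$ in every dimension $e$. These have orthogonal ranges, and
$$(q_\nu(V)\otimes q_\tau(V))\,\iota^d_{\nu a}=\iota^D_{\nu a}\,q_\mu(V).$$
Let $\Omega^e\in\mathcal Q^e_\tau\otimes\overline{\mathcal Q^e_\tau}$ be the unnormalized maximally entangled vector, and define
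$$\beta^e_{\nu a}=\sqrt{\frac{\dim\mathcal Q^e_\nu}{\dim\mathcal Q^e_\mu}}\;(\iota^{e\,\dagger}_{\nu a}\otimes I)(I\otimes\Omega^e):\ \mathcal Q^e_\nu\to\mathcal Q^e_\mu\otimes\overline{\mathcal Q^e_\tau}.$$
By Schur's lemma, these are isometries with mutually orthogonal ranges.

Every highest weight of $\mathcal Q^d_\mu\otimes\overline{\mathcal Q^d_\tau}$ is $\mu$ minus a weight of $\mathcal Q_\tau^d$, so its last entry is at least $\mu_d-\tau_1$. Thus, if $\mu_d\ge\tau_1$, all constituents are polynomial and the ranges of the $\beta^d_{\nu a}$ fill the space.

> **The isometry cloner**, with an integer parameter $h\ge0$.
>
> 1. Apply the Schur transform to the $m$ inputs. Measure only whether $\mu_d\ge\tau_1+h$. If not, output a fixed state.
> 2. Append a maximally entangled state $\omega$ on $\overline{\mathcal Q^d_\tau}\otimes\mathcal Q^d_\tau$. Use the $\beta^d_{\nu a}$ to identify $\mathcal Q^d_\mu\otimes\overline{\mathcal Q^d_\tau}$ with $\bigoplus_{\nu,a}\mathcal Q^d_\nu$.
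> 3. Apply $q_\nu(V)$ coherently. To do so, attach a fixed vector of $\mathcal P_\nu$, query $V^{\otimes n}$ in the Schur basis, and remove the vector.
> 4. Apply $\sum_{\nu,a}\beta^D_{\nu a}$, discard the two $\tau$ registers, and invert the Schur transform.

**Lemma 6.** *With $\mu\sim\mathrm{SW}(m,d)$, the isometry cloner has fidelity at least*
$$\Pr[\mu_d\ge\tau_1+h]^2\Big(\frac{h+1}{h+1+D-d}\Big)^k.$$

*Proof.* We have $(I\otimes\overline{q_\tau(V)}^{\,\dagger})\Omega^D=(q_\tau(V)\otimes I)\Omega^d$. Together with the intertwining relation and the hook-content formula, this gives
$$\big(q_\mu(V)\otimes\overline{q_\tau(V)}\big)^\dagger\beta^D_{\nu a}\,q_\nu(V)=\Big(\prod_{\square\in\mu\setminus\nu}\frac{d+\mathrm{ct}(\square)}{D+\mathrm{ct}(\square)}\Big)^{1/2}\beta^d_{\nu a}.\tag{2}$$
If Step 1 accepts, then $\nu_d\ge h$, so each of the $k$ boxes has $d+\mathrm{ct}(\square)\ge h+1$. The scalar in (2) is then at least $\delta=\big(\frac{h+1}{h+1+D-d}\big)^{k/2}$.

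Let $W$ be the operator applied on the accepting branch, before any register is discarded. Put $g=(\overline{q_\tau(V)}\otimes I)\omega$, a unit vector that does not depend on $\mu$. The fidelity is at least the squared modulus of $d^{-m}\operatorname{tr}[(V^{\otimes m}\otimes g)^\dagger W]$. By (2), this number is real and at least
$$\frac{\delta}{d^m}\sum_{\mu_d\ge\tau_1+h}\frac{\dim\mathcal P_\mu}{\dim\mathcal Q^d_\tau}\operatorname{tr}\sum_{\nu,a}\beta^d_{\nu a}\beta^{d\,\dagger}_{\nu a}=\delta\Pr[\mu_d\ge\tau_1+h].\qquad∎$$

**Proposition 7 (Upper bound).** *For all $d_1,d_2$ and $r\le d_1d_2$ with $rd_2\ge d_1$, there is a parallel cloner with error $\varepsilon$ whenever*
$$n\ge C\big(kd_1(rd_2-d_1)/\varepsilon+\Lambda+\sqrt{k\Lambda}\big).$$

*Proof.* Put $d=d_1$ and $D=rd_2$. Run the isometry cloner on a random dilation (Section 2.2), and trace out the environments. By data processing and concavity of $\sqrt{\mathrm F}$, the bound of Lemma 6 still holds.

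Lemma 5 with $\theta=n/16m$ gives
$$\Pr\Big[\mu_d<\frac md-\frac n{4d}\Big]\le4^de^{-n^2/256md}\le\frac\varepsilon4,$$
because $n^2\ge Cm\Lambda/2$. For $d=1$ this probability is zero.

Since $n\ge4d$, the choice $h=\lfloor n/2d\rfloor$ satisfies $\tau_1+h\le m/d-n/4d$. The fidelity is therefore at least $(1-\varepsilon/2)(1-2kd(D-d)/n)\ge1-\varepsilon$. ∎

### 3.2 Lower bounds via random rotations

Our hard instances are random channels, each given with a random direction in which it can be rotated.

**Definition 8.** Fix $E=\bigoplus_tE_t$ with $\dim E_t=r_t$. A *random rotation of rate $\gamma$* is a bounded random triple $(v,z,\Pi)$, where $v,z\in A\otimes B\otimes E$ and $\Pi$ is a projector on $A$ with $\Pi z=z$, such that:

- **(R1)** The law is invariant when $SU(2)$ acts linearly on the pair $(\Pi v,z)$, with $\Pi$ and $(I-\Pi)v$ held fixed.
- **(R2)** $\mathbb E[\Pi\mid v]=\gamma I$.
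- **(R3)** The vector $v$ is a dilation vector, its marginal on $E$ is $\bigoplus_tp_tI_{E_t}$ for fixed numbers $p_t>0$, and $\operatorname{Tr}_{AB}|z\rangle\langle v|=0$.

Let $z^{(t)}$ be the component of $z$ in $A\otimes B\otimes E_t$, and put
$$\sigma_t=\mathbb E\,\Big\|\mathbb E\big[|z^{(t)}\rangle\langle z^{(t)}|\ \big|\ v\big]\Big\|_\infty,\qquad\Gamma_t=\sigma_t\Big(m+\frac{r_t}{p_t}\Big),\qquad\Gamma=\Big(\sum_t\Gamma_t^{1/3}\Big)^3.$$
A small value of $\sigma_t$ means that the direction cannot be predicted from the channel.

**Lemma 9 (The rotation bound).** *If a cloner has error $\varepsilon\le1/16$ on all channels $\Phi_v$ of a random rotation, then $\gamma k\le16\,\varepsilon\,\Gamma$.*

*Proof.* **Step 1.** We define a function of negative degree. Take a basis $|i\rangle$ of $E$ adapted to the decomposition, and write $t(i)$ for the block containing $|i\rangle$. For $y=\sum_iy_i\otimes|i\rangle$, set
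$$Q(y)=\sum_ip_{t(i)}^{-1/2}\,|i\rangle\langle y_i|:\ A\otimes B\to E.$$
This is antilinear in $y$. Write $Q=Q(v)$, and let $P$ project onto the support of $J=J(\Phi_v)$. By (R3),
$$QQ^\dagger=I,\qquad Q^\dagger Q=P,\qquad QJQ^\dagger=\bigoplus_tp_tI,\qquad Q(z)P=0.$$

Let $\lambda^{(t)}$ label the irreps of $U(E_t)$ in $E^{\otimes m}$. These labels are jointly measurable. Put $\pi_t=(\Gamma_t/\Gamma)^{1/3}$, so that $\sum_t\pi_t=1$. Let $\Theta$ project onto the event that, for every $t$,
$$\lambda^{(t)}_1+r_t\le M_t:=4(mp_t+r_t)/\pi_t.$$
With $\Psi$ from Lemma 3, define
$$f(v)=\Theta\,Q(v)^{\otimes m}\,\Psi(v).$$
This is a polynomial, homogeneous of degree $n$ in $v$ and of degree $m$ in $\bar v$.

**Step 2.** We show that $f$ is not small. In the state $(QJQ^\dagger)^{\otimes m}$, the number of registers lying in $E_t$ has mean $mp_tr_t$. Conditioning on this number and applying (1) gives $\mathbb E\lambda_1^{(t)}\le2mp_t+r_t$. By Markov's inequality and a union bound, $\Theta$ has probability at least $1/2$. The output of the cloner is within trace distance $\sqrt\varepsilon$ of $J^{\otimes m}$. Hence $\|f(v)\|^2\ge1/4$.

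**Step 3.** We integrate by parts. Put $x=\Pi v$. The vector fields
$$Z=z\cdot\partial_x-\bar x\cdot\partial_{\bar z},\qquad\bar Z=\bar z\cdot\partial_{\bar x}-x\cdot\partial_z$$
are complex linear combinations of generators of the action in (R1). Therefore $Z^*=-\bar Z$ on polynomials, in the $L^2$ space of the triple. Since $f$ does not depend on $z$,
$$\mathbb E\|\bar Zf\|^2-\mathbb E\|Zf\|^2=\mathbb E\langle f,[\bar Z,Z]f\rangle=\mathbb E\langle f,(\bar x\cdot\partial_{\bar x}-x\cdot\partial_x)f\rangle.$$
By (R2) and Euler's identity, the right side equals $\gamma(m-n)\,\mathbb E\|f\|^2$. Thus
$$\mathbb E\|\bar Zf\|^2\ge\gamma k/4.\tag{3}$$

**Step 4.** We bound the same derivative by the error. Since $\Psi$ is holomorphic,
$$\bar Zf=\Theta\sum_{j=1}^m\big(Q^{\otimes(j-1)}\otimes Q(z)\otimes Q^{\otimes(m-j)}\big)\Psi.$$
Since $Q(z)P=0$, we may replace $\Psi$ here by $\Psi'=(I-P^{\otimes m})\Psi$. Data processing for the measurement $\{P^{\otimes m},I-P^{\otimes m}\}$ gives $\|\Psi'\|^2\le\varepsilon$.

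Fix $v$ and an orthonormal basis $|e\rangle$ of $\ker P$. Let
$$Y_{ie}=\sum_jQ^{\otimes(j-1)}\otimes|i\rangle\langle e|\otimes Q^{\otimes(m-j)}.$$
Then $\bar Zf=\sum_tg_t$, where $g_t=p_t^{-1/2}\sum_{i\in E_t,\,e}\langle z_i|e\rangle\,\Theta Y_{ie}\Psi'$.

Because $Q|e\rangle=0$, we have $Y_{ie}Y_{i'e'}^\dagger=\delta_{ee'}N_{ii'}$, where $N_{ii'}=\sum_j|i\rangle\langle i'|_j$. The map $\psi\mapsto(\Theta Y_{ie}\psi)_{i\in E_t,e}$ therefore has squared norm at most $\|\Theta\mathcal N_t\Theta\|_\infty$, where
$$\mathcal N_t=\sum_{i,i'\in E_t}|i\rangle\langle i'|\otimes N_{ii'}.$$
Comparing quadratic Casimirs shows that $\mathcal N_t$ acts as $\lambda_j+r_t-j$ on the constituent of $\overline{E_t}\otimes\mathcal Q_\lambda^{r_t}$ in which row $j$ is lowered. So this squared norm is at most $M_t$.

Averaging first over $z$ given $v$, and then over $v$, gives
$$\mathbb E\|g_t\|^2\le\sigma_tM_t\varepsilon/p_t=4\varepsilon\Gamma_t/\pi_t.$$
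By the triangle inequality in $L^2$,
$$\mathbb E\|\bar Zf\|^2\le4\varepsilon\Big(\sum_t\sqrt{\Gamma_t/\pi_t}\Big)^2=4\varepsilon\Gamma.$$
Together with (3), this proves the lemma. ∎

For example, let $d_1=1$, and let $v$ and $z$ be the two halves of a Haar random $2r$-frame in $\mathbb C^d$, each normalized. Then $\Gamma=(m+r^2)/r(d-r)$, and we recover the projector lower bound of [FGSS26]. The next lemma supplies the analogous object for channels. We defer its proof to Section 3.4.

**Lemma 10 (Well-spread rotations).** *There is a universal integer $C_0$ such that the following holds. Let $a,b,s$ be positive integers with $b\ge C_0a$ and $s\le ab/C_0$. Then there is a random rotation with $\Pi=I$, $\dim A=a$, $\dim B\le27b$ and $\dim E\le12s$, for which*
$$\Gamma\le C\,\frac{m+s^2}{sab}.$$

**Proposition 11 (Lower bound).** *Under the hypotheses of Theorem 1, every cloner has $n\ge ckd_1(rd_2-d_1)/\varepsilon$.*

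*Proof.* Assume $rd_2>d_1$, since otherwise there is nothing to prove. It suffices to prove the bound for $m$. Indeed, for small $\varepsilon_0$ that bound gives $m\ge2k$, and so $n\ge m/2$.

**Bounded rank.** If $r=1$ or $d_1=1$, treat $[d_1]$ as one block. Otherwise split it into two blocks whose sizes differ by at most one. Let $a_t$ be the block sizes, and let $t(x)$ be the block containing $x$. Choose independent Haar isometries $V_t:\mathbb C^{a_t}\to B$, and put
$$v=d_1^{-1/2}\sum_x|x\rangle\otimes V_{t(x)}|x\rangle\otimes|t(x)\rangle.$$
Choose $x$ uniformly, and then a uniform unit vector $y$ orthogonal to the range of $V_{t(x)}$. Put $\Pi=|x\rangle\langle x|$ and $z=d_1^{-1/2}|x\rangle|y\rangle|t(x)\rangle$.

The frame $(V_{t(x)},y)$ is Haar distributed, which gives (R1). Properties (R2) and (R3) hold with $\gamma=1/d_1$, $r_t=1$ and $p_t=a_t/d_1\ge1/3$. Moreover $\sigma_t=1/(d_1^2(d_2-a_t))$. Lemma 9 gives
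$$m\ge ck\,d_1\min_t(d_2-a_t)/\varepsilon.$$
This is the claim for $r=1$. For $r\ge2$ we have $a_t\le2d_2/3$, so it proves the claim whenever $r$ is at most a universal constant.

**Large rank.** Now let $r$ exceed a large constant. Then so does $d_2$, because $r\le d_2^2$. Put $b=\lfloor d_2/27\rfloor$. Since $d_1\le d_2$, we can split $A$ into $O(1)$ blocks of nearly equal dimensions $a\le b/C_0$. Put $s=\lfloor r/C_1\rfloor\ge1$. Because $r\le d_1d_2$, a large enough constant $C_1$ ensures that $s\le ab/C_0$, and that $12s$ times the number of blocks is at most $r$.

Apply Lemma 10 independently to each block, with a common output space and mutually orthogonal environments. Scale each pair of vectors by $\sqrt{a/d_1}$ and add them. Cross terms vanish in the marginals on $A$ and on $E$, so the sum is a random rotation of rate $1$. Scaling does not increase any $\Gamma_t$. Lemma 9 gives
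$$k\le C\varepsilon\,\frac{m+r^2}{rd_1d_2}\le C\varepsilon\,\frac m{rd_1d_2}+C\varepsilon.$$
For $\varepsilon\le1/2C$, this is the claim. ∎

### 3.3 Proof of the main theorem

*Proof of Theorem 1.* Proposition 7 is the upper bound, and Proposition 11 gives the first term of the lower bound. If $d_1=1$, that term dominates the others.

If $d_1\ge2$, the class contains every unitary on $A$ followed by the inclusion $A\subseteq B$. A cloner for these channels gives a cloner for unitaries, by applying a left inverse of the inclusion to each output. Proposition 13 below then gives $n\ge c(\Lambda+\sqrt{k\Lambda})$. ∎

### 3.4 Well-spread rotations

We now prove Lemma 10. It suffices to construct an $SU(2)$-invariant random vector $|0\rangle v+|1\rangle z$ whose marginals on $\mathbb C^2\otimes A$ and on each $\mathbb C^2\otimes E_t$ are fixed multiples of the identity, and for which $z$ is hard to predict from $v$.

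A *random purification* of a positive operator is a fixed purification followed by a Haar random unitary on the purifying space.

**The construction.** Let $T=\lceil\log_2s\rceil$. For $0\le t\le T$, let $E_t$ have dimension $r_t=\lceil s2^{-t/2}\rceil$, and let $B_{2t}$ and $B_{2t+1}$ have dimension $\lceil b2^{-t/4}\rceil$. Let $E_{T+1}$ have dimension $1$, and let $B_{2T+2}$ have dimension $b$. The direct sums $B$ and $E$ obey the stated dimension bounds.

We build pieces $j=0,\dots,2T+2$. Piece $j$ has weight $u_j=u_02^{-\lfloor j/2\rfloor}$, where $u_0\in[1/4,1/2]$ is chosen so that the weights sum to $1$. Put
$$X_{2t}=A,\qquad X_{2t+1}=E_t,\qquad x_j=\dim X_j,\qquad b_j=\dim B_j.$$
Piece $j$ will lie in $X_j\otimes X_{j+1}\otimes B_j$. Since $2^T<2s\le b^2$, the hypotheses give
$$b_j\ge\sqrt b,\qquad x_j\le b^2,\qquad x_{j+1}b_j\ge\tfrac{C_0}3x_j,\qquad x_jb_j\ge\tfrac{C_0}3x_{j+1}.\tag{4}$$

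Start with $\Delta_{-1}=0$, and do the following for each $j$ in order.

1. Set $H_j=(u_j/x_j)I-\Delta_{j-1}$, an operator on $\mathbb C^2\otimes X_j$.
2. Let $|0\rangle v_j+|1\rangle z_j$ be a random purification of $H_j$, with purifying space $X_{j+1}\otimes B_j$.
3. Write its marginal on $\mathbb C^2\otimes X_{j+1}$ as $(u_j/x_{j+1})I+\Delta_j$. Abort if $\|\Delta_j\|_\infty>u_j/4x_{j+1}$.

As long as we have not aborted, the spectrum of $(x_j/u_j)H_j$ lies in $[1/2,3/2]$. We output $v=\sum_jv_j$ and $z=\sum_jz_j$, conditioned on not aborting.

**The output is a random rotation.** Each step is equivariant under $SU(2)$ acting on $\mathbb C^2$, and the abort rule is invariant. This gives (R1), and (R2) is trivial.

By induction, $\operatorname{Tr}_{X_{j+1}}\Delta_j=0$. The last space $X_{j+1}$ has dimension one, so the last $\Delta_j$ is zero. Since the $B_j$ are orthogonal, the marginals of the pieces add, and every other $\Delta_j$ is cancelled by $H_{j+1}$. This gives (R3), with $p_t=2u_{2t}/r_t$ for $t\le T$ and $p_{T+1}=u_{2T+2}$. In particular,
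$$r_t/p_t\le Cs^2\quad\text{for all }t.\tag{5}$$

**Aborting is unlikely.** Fix $H_j$ and a unit vector $y\in\mathbb C^2\otimes X_{j+1}$. Let $g^2$ be the expectation in $y$ of the marginal in Step 3. Then $\mathbb Eg^2=u_j/x_{j+1}$. As a function of the Haar unitary, $g$ is $\|H_j\|_\infty^{1/2}$-Lipschitz in Hilbert–Schmidt norm.

An $L$-Lipschitz function on $U(N)$ deviates from its mean by $\delta$ with probability at most $2e^{-cN\delta^2/L^2}$ [Mec19, Chapter 5]. Take $N=x_{j+1}b_j$. Then $|\langle y|\Delta_j|y\rangle|\le u_j/8x_{j+1}$, except with probability $2e^{-cx_jb_j}$.

Take a union bound over a $1/4$-net of size $9^{4x_{j+1}}$, and then over $j$. By (4), the abort probability is at most $(2T+3)e^{-c\sqrt b}$. This is at most $1/2$ when $C_0$ is large.

**The law of $z$ given $v$.** Write $H_j^{pq}$ for the blocks of $H_j$, and put $G_j=H_j^{00}$. Step 2 can be carried out in two stages. First draw a random purification $v_j$ of $G_j$. Then put
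$$z_j=H_j^{10}G_j^{-1}v_j+\xi_j,$$
where $\xi_j$ is a random purification of $H_j^{11}-H_j^{10}G_j^{-1}H_j^{01}$. Its purifying space is the orthogonal complement, in $X_{j+1}\otimes B_j$, of the support of $v_j$.

The key observation is that *$G_j$ depends only on $v_{j-1}$*. We may therefore draw all of the $v_j$ first, and the $\xi_j$ afterwards. If some $\Delta_j^{00}$ violates the bound in Step 3, the first phase stops, since an abort is then certain. We set all later vectors and maps to zero after a stop or an abort. For now, expectations refer to this unconditioned process.

Given $v$, the $\xi_j$ are martingale differences with $\xi_j\perp v_j$, and
$$\mathbb E\big[|\xi_j\rangle\langle\xi_j|\ \big|\ v\big]\preceq\eta_jI,\qquad\eta_j=\frac{3u_j}{x_jx_{j+1}b_j}.\tag{6}$$
Our choice of dimensions gives $\eta_j\le C2^{-j/8}/sab$ for $j\le2T+1$, and $\eta_{2T+2}\le C/sab$.

Define linear maps, which depend only on $v$, by
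$$\mathcal R_j(y)=\operatorname{Tr}_{X_jB_j}|y\rangle\langle v_j|,\qquad\mathcal L_j(K)=KG_j^{-1}v_j.$$
Since $H_{j+1}^{10}=-\mathcal R_j(z_j)$, we have $z_{j+1}=-\mathcal L_{j+1}\mathcal R_jz_j+\xi_{j+1}$. So if we never abort,
$$z_j=\sum_{i\le j}\mathcal A_{ji}\xi_i,\qquad\mathcal A_{ji}=(-1)^{j-i}(\mathcal L_j\mathcal R_{j-1})\cdots(\mathcal L_{i+1}\mathcal R_i)\big|_{v_i^\perp}.\tag{7}$$

**Early randomness is not amplified.** We claim that
$$\mathbb E\|\mathcal A_{ji}\|^2\le C2^{-(j-i)}.\tag{8}$$
Give matrices the Hilbert–Schmidt norm. Then $\|\mathcal R_j\|^2\le5u_j/4x_{j+1}$ and $\|\mathcal L_j\|^2\le2x_j/u_j$. So $\|\mathcal A_{ji}\|^2\le5^{j-i}$, which proves (8) when $j-i\le9$.

For longer products, put $\mathcal B_j=\mathcal R_j\mathcal L_j$. We have $\operatorname{tr}\mathcal R_j(y)=\langle v_j|y\rangle$ and $\langle v_j|\mathcal L_j(K)\rangle=\operatorname{tr}K$. Hence only traceless matrices occur in (7).

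Fix a traceless $K$, and condition on $v_0,\dots,v_{j-1}$. The operator $\operatorname{Tr}_{X_j}(KG_j^{-1}|v_j\rangle\langle v_j|)$ on $X_{j+1}\otimes B_j$ is a Haar random conjugate of $(G_j^{1/2}KG_j^{-1/2})^T\oplus0$. It is traceless and has squared norm at most $3\|K\|^2$. Conjugation acts irreducibly on traceless matrices, so its second moment is isotropic. Tracing out $B_j$ gives
$$\mathbb E\|\mathcal B_j(K)\|^2\le3\|K\|^2\,\frac{b_j(x_{j+1}^2-1)}{b_j^2x_{j+1}^2-1}\le\frac3{\sqrt b}\|K\|^2.$$
Iterate this bound, and sum over an orthonormal basis of traceless matrices. On that space we obtain
$$\mathbb E\|\mathcal B_{j-1}\cdots\mathcal B_{i+1}\|^2\le x_{i+1}^2(3/\sqrt b)^{j-i-1}.$$
Restoring the outer factors $\mathcal L_j$ and $\mathcal R_i$, and using (4),
$$\mathbb E\|\mathcal A_{ji}\|^2\le5b^4(6/\sqrt b)^{j-i-1}=5\cdot6^8\,(6/\sqrt b)^{j-i-9}.$$
This proves (8) once $C_0\ge144$.

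**Conclusion.** Let $\mathcal S$ be the event that we never abort. By (6), (7) and (8),
$$\mathbb E\,\Big\|\mathbb E\big[1_{\mathcal S}\,|z_j\rangle\langle z_j|\ \big|\ v\big]\Big\|_\infty\le\sum_{i\le j}\eta_i\,\mathbb E\|\mathcal A_{ji}\|^2\le C\sum_{i\le j}2^{-(j-i)}\eta_i.$$
The corresponding quantity for the law conditioned on $\mathcal S$ is the left side divided by $\Pr[\mathcal S]\ge1/2$.

Each $z^{(t)}$ consists of at most two pieces. Hence $\sigma_t\le C2^{-t/4}/sab$ for $t\le T$, and $\sigma_{T+1}\le C/sab$. By (5), the sum defining $\Gamma$ is bounded by a geometric series plus one term. So $\Gamma\le C(m+s^2)/sab$, which proves Lemma 10. ∎

## 4 Query-optimal cloning of unitaries

Throughout this section, $d\ge2$ and $\mu\sim\mathrm{SW}(m,d)$.

### 4.1 Lower bounds via weights

**Lemma 12.** *Let $\bar F$ be the Haar-average fidelity of any $n\to m$ cloner of $d$-dimensional unitaries. Then*
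$$1-\bar F\ge\Pr[\mathrm{Bin}(m,1/d)<k/d]\tag{9}$$
*and*
$$\bar F\le\sup_w\Pr\big[\mu_i+w_{\pi(i)}\ge0\text{ for all }i\big].\tag{10}$$
*Here $w$ ranges over integer vectors with sum $-k$, and $\pi\in S_d$ is uniform and independent of $\mu$. In particular, for an independent uniform $i\in[d]$,*
$$1-\bar F\ge\Pr[\mu_i<k/d].\tag{11}$$

*Proof.* Let $\psi(U)$ be the Choi vector of $U^{\otimes m}$, and put $f(U)=(\langle\psi(U)|\otimes I)\Psi(U)$. Let $\Pi_n$ project $L^2(U(d))$ onto the homogeneous polynomials of degree $n$. By Lemma 3, with norms and inner products in $L^2$,
$$\bar F=\|f\|^2=\langle\psi\otimes f,\Psi\rangle\le\|\Pi_n(\psi\otimes f)\|.$$
The projector $\Pi_n$ is convolution with $K=\sum_{\nu\vdash n}\dim\mathcal Q^d_\nu\cdot\operatorname{tr}q_\nu$. Also $\langle\psi(U)|\psi(U')\rangle=(\operatorname{tr}U^\dagger U'/d)^m$. It follows that $\|\Pi_n(\psi\otimes f)\|^2=\langle f,\mathcal Kf\rangle$, where $\mathcal K$ is convolution with the class function $K(U)\,(\overline{\operatorname{tr}U}/d)^m$.

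On the matrix coefficients of an irrep $R$, the operator $\mathcal K$ acts as the scalar
$$\mathrm{pol}(R)=\frac1{d^m\dim R}\sum_{\nu\vdash n}\dim\mathcal Q^d_\nu\cdot\operatorname{mult}\big(\mathcal Q^d_\nu,\ (\mathbb C^d)^{\otimes m}\otimes R\big).$$
Hence $\bar F\le\sup_R\mathrm{pol}(R)$.

This scalar vanishes unless the weights of $R$ have sum $-k$. In that case it is the probability that the maximally mixed state on $(\mathbb C^d)^{\otimes m}\otimes R$ lies in the polynomial constituents. All weights of those constituents are nonnegative. The weight $w$ of the maximally mixed state on $R$ has a permutation-invariant law, and always has an entry that is at most $-k/d$.

Measuring the weights of both factors now gives (9). For (10), first measure $\mu$. Both the projector onto the polynomial constituents and the state on $R$ are $U(d)$-invariant. So we may replace the maximally mixed state on $\mathcal Q^d_\mu$ by its highest weight vector without changing the probability. The total weight is then $\mu+w$, which gives (10). Following a single entry $w_j\le-k/d$ gives (11). ∎

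**Proposition 13 (A lower bound for unitaries).** *Cloning $d$-dimensional unitaries with error $\varepsilon\le\varepsilon_0$ requires $n^2\ge cm\Lambda$, where $\Lambda=d(d+\log(1/\varepsilon))$. Consequently $n\ge c(\Lambda+\sqrt{k\Lambda})$.*

*Proof.* **The dependence on $\varepsilon$.** For $0\le\delta<1$, the reverse Chernoff bound gives
$$\Pr[\mathrm{Bin}(m,1/d)<(1-\delta)m/d]\ge ce^{-C\delta^2m/d}.$$
(See [KY15]. When $\delta\ge1/4$ or $m/d$ is bounded, it is enough to use the probability of zero.) Taking $\delta=n/m$ in (9) gives $n^2\ge cmd\log(1/\varepsilon)$, for small $\varepsilon_0$.

**The dependence on $d$.** Suppose first that $m\le d^2/100$. Counting decreasing subsequences of length $L=\lceil d/2\rceil$ gives
$$\Pr[\ell(\mu)\ge L]\le\binom mL\binom dLd^{-L}\le(e^2m/L^2)^L\le1/2.$$
So a random row is empty with probability at least $1/4$, which contradicts (11).

Thus $m>d^2/100$. Let $y_i=\mu_i-m/d$, and let $Y=y_i/\sqrt m$ for a uniform $i$. Then $\mathbb EY=0$, and Lemma 5 with $\theta=d/(10\sqrt m)$ gives $\mathbb EY^4\le C$.

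The sum of all transpositions acts on $\mathcal P_\mu$ as $\frac12\sum_i\mu_i(\mu_i-2i+1)$. Its normalized trace on $(\mathbb C^d)^{\otimes m}$ is $\binom m2/d$. Rearranging,
$$\mathbb E\sum_i\big(y_i^2+(d+1-2i)y_i\big)=m(d-1/d).$$
Therefore $\mathbb EY^2+10\,\mathbb E|Y|\ge3/4$, and so $\mathbb EY^2\ge c$.

Hölder's inequality and the fourth moment bound give $\mathbb E|Y|\ge c$. Since $\mathbb EY=0$, the negative part of $Y$ has mean at least $c/2$. The Paley–Zygmund inequality now gives $\Pr[Y<-c_1]\ge c_1$ for a universal $c_1>0$.

The event in (11) is $Y<-n/(d\sqrt m)$. So $\varepsilon<c_1$ forces $n>c_1d\sqrt m$. Together with the first part, this gives $n^2\ge cm\Lambda$. The last claim follows from $m\ge n$ and $m\ge k$. ∎

### 4.2 The sharp threshold

We use two known facts about $\mathrm{SW}(m,d)$ when $m/d^2\to\beta>0$. Put $x_*=\max(\sqrt\beta-1,0)^2$.

- **(F1)** If $\beta>1$, then $\mu_d/d\to x_*$ in probability. To see this, let the letters of the word arrive on $d$ independent rate-one Poisson clocks. Then $\mu_d$ counts the departures from $d$ queues in series [OC03]. By Rost's theorem [Ros81], it reaches $xd$ at time $(1+o(1))(1+\sqrt x)^2d$. The first $m$ letters take time $(1+o(1))\beta d$.
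- **(F2)** For every $x>x_*$ there is an $\eta>0$ such that, with probability tending to one, at least $\eta d$ of the $d$ rows have length at most $xd$. This follows from Biane's limit shape theorem [Bia01], in which the rescaled row length decreases continuously to $x_*$.

*Proof of Theorem 2.* Put $\beta=\alpha+\kappa$. The inequality $\alpha>1+2\sqrt\kappa$ is equivalent to $\sqrt\beta-1>\sqrt\kappa$.

**Above the threshold.** Here $x_*>\kappa$. Lemma 6 with $D=d$ and $h=0$ gives $F^*\ge\Pr[\mu_d\ge\lceil k/d\rceil]^2$. This tends to $1$ by (F1).

**Below the threshold, with $\kappa>0$.** Choose $x$ with $x_*<x<\kappa$. By Lemma 5 and (F2), there are constants $M>\kappa$ and $\eta>0$ such that, with probability tending to one, $\mu_1\le Md$ and at least $\eta d$ rows have length at most $xd$. Fix such a $\mu$, and any $w$ in (10).

If some $w_j<-Md$, the event in (10) is impossible. Otherwise, Markov's inequality for the numbers $w_j+Md$ shows that at least $\eta'd$ entries of $w$ are below $-xd$, for a constant $\eta'>0$. The permutation keeps all of these entries away from the short rows with probability at most $(1-\eta)^{\eta'd}$. This bound is uniform in $w$, so $F^*\to0$.

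**Below the threshold, with $\kappa=0$.** Now $\beta=\alpha<1$. Let $0<\eta\le(1-\alpha)/2$, and fix a set of $\lceil(1-\eta)d\rceil$ letters. The time needed for them to appear in decreasing order is a sum of that many independent geometric variables of mean $d$. By a Chernoff bound, this time is at most $m$ with probability at most $e^{-c_\alpha d}$, where $c_\alpha>0$ does not depend on $\eta$.

For small $\eta$, a union bound over the sets of letters gives $\ell(\mu)<(1-\eta)d$ with probability tending to one. By (11), $\limsup F^*\le1-\eta$. ∎
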